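# Quantizer resolution versus controller order in linear feedback from a quantized actuator state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how finely the actuator state of an unstable, stabilizable, single-input linear system with input delay $D$ must be quantized when the plant state is measured exactly and the feedback is linear and time-invariant with $r$ internal states. One scalar zoom quantizer acts at every point of the actuator state, and the feedback must work for all quantizers with range $M$ and error bound $\Delta$. Suppose that, among the eigenvalues in the closed right half-plane, one of largest modulus is a real number $a>0$. Then the least admissible value of $\ln(M/\Delta)$ is the positive part of
$$\sqrt{a^2D^2+4r^2}-2r\operatorname{arsinh}\frac{2r}{aD},$$
up to $O(\ln D)$, uniformly in $r$. Without this spectral assumption, and for $r=o(D)$, it is $(\alpha+o(1))D$, where $\alpha$ is the spectral abscissa. The lower bound rests on a sharp Mahler-measure inequality for quasipolynomials. It is attained, to the stated accuracy, by explicit laws whose member of order zero is predictor feedback. In contrast, a relay predictor feedback with no internal state needs only $M>\Delta$.

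## 1 Introduction

Predictor feedback compensates an input delay of any length by integrating over the actuator state, that is, over the inputs still in transit [1,2,3]. Koudohode and Bekiaris-Liberis [4] consider the case in which both this state and the plant state are seen through a zoom quantizer of the type introduced in [5,6]. Their sufficient condition for stabilization requires a range-to-error ratio $M/\Delta$ of at least $|K|^2e^{(3+|A|+|A+BK|)D}$, where $K$ is the nominal gain. The distinctive feature of their setting is that the actuator state is measured rather than stored. This raises two questions. How much resolution does that measurement alone require? How much of it can be replaced by internal states of the controller?

Sensitivity of predictor feedback to the implementation of its integral is studied in [7,8], and sensitivity to model mismatch in [9]. Dynamic and reduced-order variants are designed in [10,11]. These works analyze particular controller structures. Limitations valid for all linear time-invariant controllers are known for plant gain margins [12] and delay margins [13], and [14] relates quantization to gain uncertainty. When the encoder can be designed freely, a delay does not increase the number of bits needed for stabilization [15]. We are not aware of a necessary condition on the resolution of an actuator-state measurement, or of a result that relates it to controller order.

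In the present paper we answer both questions for linear time-invariant laws with exact measurement of the plant state. Define
$$\Phi(\xi,r)=\sqrt{\xi^2+4r^2}-2r\operatorname{arsinh}(2r/\xi),\qquad \Phi^+=\max\{\Phi,0\}.\tag{1}$$
Suppose that the largest modulus of an eigenvalue in the closed right half-plane is attained by a real eigenvalue $a>0$. We show that the best law of order $r$ then needs $\ln(M/\Delta)=\Phi^+(aD,r)+O(\ln D)$ in the worst case over the quantizer. Since $\Phi(\xi,r)\approx\xi-2r^2/\xi$ for small $r/\xi$, the first states save almost nothing. The exponential requirement disappears at $r\approx0.7544\,aD$. For every unstable stabilizable plant, predictor feedback has the optimal exponent among laws of order $o(D)$.

The lower bound has two steps. The conformal mapping argument of Tannenbaum [12] reduces it to an estimate for the geometric mean of a quasipolynomial on the imaginary axis. We then show that the Padé remainder of the exponential is extremal for this estimate. That step uses the classical method of comparing derivatives through the Gauss–Lucas theorem [16,17]. The matching laws are built from the same remainder, whose zeros also underlie pole placement by multiplicity-induced dominancy [18].

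Section 2 formulates the problem. Section 3 proves the lower bound and Section 4 attains it. Section 5 treats a relay input. Section 6 gives numerical values and Section 7 concludes.

*Notation.* We write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\partial=d/ds$. For a kernel $k$ on $[0,D]$, we set $\hat k(s)=\int_0^Dk(x)e^{s(x-D)}dx$. The Mahler measure of $f$ at $\lambda\in\mathbb C_+$ is
$$\mathfrak m_\lambda(f)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}\lambda\,\ln|f(i\omega)|}{|i\omega-\lambda|^2}\,d\omega\Big).$$
It is multiplicative. For $f=c\prod(s-z_i)$ and $b>0$, it equals $\mathfrak m_b(f)=|c|\prod\big|b+|\operatorname{Re}z_i|+i\operatorname{Im}z_i\big|$. On polynomials of bounded degree it is continuous in the coefficients and nondecreasing in $b$.

## 2 Problem Formulation and Preliminaries

### 2.1 Linear Systems With Input Delay

We consider
$$\dot X(t)=AX(t)+Bu(0,t),\qquad u_t=u_x,\qquad u(D,t)=U(t),\tag{2}$$
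with $X\in\mathbb R^n$, scalar input $U$, and bounded initial actuator state $u_0$. Throughout, $(A,B)$ is stabilizable and the spectral abscissa $\alpha$ of $A$ is positive. We denote by $\bar a$ the largest modulus of an eigenvalue with nonnegative real part.

### 2.2 Properties of the Quantizer

The controller measures $X$ and
$$v(x,t)=\mu(t)\,q\big(u(x,t)/\mu(t)\big).\tag{3}$$
The zoom $\mu$ is positive, piecewise constant and right-continuous. For $0<\Delta<M$, the class $\mathcal Q(M,\Delta)$ consists of the locally Lipschitz functions $q:\mathbb R\to\mathbb R$ with the properties used in [4]:

- P1: $|q(z)-z|\le\Delta$ for $|z|\le M$.
- P2: $|q(z)|>M-\Delta$ for $|z|>M$.
- P3: $q=0$ on $[-\hat M,\hat M]$ for some $\hat M>0$.

### 2.3 Linear Laws of Order $r$

A *linear law of order $r$* is
$$\begin{aligned}\dot\zeta&=A_c\zeta+B_cX+\int_0^Dk_1(x)v(x,t)\,dx,\\ U&=C_c\zeta+K_cX+\int_0^Dk_2(x)v(x,t)\,dx,\end{aligned}\tag{4}$$
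where $\zeta\in\mathbb R^r$, the matrices are real, and the kernels are real and integrable. Predictor feedback corresponds to $r=0$, $K_c=Ke^{AD}$ and $k_2(x)=Ke^{A(D-x)}B$. The closed loop is a Volterra system with a locally Lipschitz nonlinearity. It has a unique solution, which continues as long as it stays bounded.

**Definition.** The law (4) *tolerates* $(M,\Delta)$ if there are $\eta,\gamma>0$ with the following property. For every $q\in\mathcal Q(M,\Delta)$ and every initial condition with $u_0=0$ and $|X_0|+|\zeta_0|\le\eta$, some zoom signal $\mu\le1$ gives $|X|+|\zeta|+\|u\|_\infty\le\gamma$ for all $t\ge0$. We set
$$R(D,r)=\inf\{M/\Delta:\text{ some linear law of order }r\text{ tolerates }(M,\Delta)\}.$$

Tolerance asks only for local boundedness, and the zoom may depend on $q$ and on the initial condition. The constants $\eta,\gamma$ must be uniform over the class, as the constants in [4] are. Appending decoupled stable states shows that $R$ is nonincreasing in $r$.

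For global stabilization we use a switching strategy modelled on [4]. We set $U=0$ and $\zeta=0$ up to time $D$, which empties the actuator, and then apply the feedback with
$$\mu(t)=\kappa|X(D)|\,\Omega^{\lfloor t/D\rfloor-1},\qquad t\ge D,\tag{5}$$
where $\kappa>0$ and $0<\Omega<1$. If $X(D)=0$, the input stays zero. The aim is that, for some $\gamma_0,\delta_0>0$ and all initial conditions,
$$|X(t)|+|\zeta(t)|+\|u(t)\|_\infty\le\gamma_0e^{-\delta_0t}\big(|X_0|+\|u_0\|_\infty\big).\tag{6}$$

If $v=gu$ for a constant $g$, the closed loop is linear, with characteristic matrix
$$\mathcal M_g(s)=\begin{pmatrix}sI-A&0&-Be^{-sD}\\-B_c&sI-A_c&-g\hat k_1\\-K_c&-C_c&1-g\hat k_2\end{pmatrix}.$$
Let $\chi$ and $p$ be the characteristic polynomials of $A$ and $A_c$. A Schur complement gives
$$\det\mathcal M_g=Q-g\chi W,\qquad Q=\chi p+Ne^{-sD},\tag{7}$$
where
$$\begin{aligned}N&=-\big(pK_c+C_c\operatorname{adj}(sI-A_c)B_c\big)\operatorname{adj}(sI-A)B,\\ W&=p\hat k_2+C_c\operatorname{adj}(sI-A_c)\hat k_1.\end{aligned}\tag{8}$$
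Thus $N$ is a polynomial of degree less than $n+r$, and $W$ is entire.

### 2.4 Bessel Functions

Fix an integer $m\ge0$ and put $\nu=m+\frac12$. In terms of the modified Bessel functions $I_\nu$ and $K_\nu$, define
$$\begin{aligned}y(s)&=\sqrt\pi\,s^\nu I_\nu(s/2)=\frac{s^{2m+1}}{m!}\int_0^1t^m(1-t)^me^{s(t-1/2)}dt,\\ y_-(s)&=\frac{s^\nu}{\sqrt\pi}K_\nu(s/2)=\theta(s)e^{-s/2},\qquad \theta(s)=\frac1{m!}\int_0^\infty t^m(s+t)^me^{-t}dt,\end{aligned}\tag{9}$$
and $y_+(s)=(-1)^my_-(-s)$. We use the following classical facts [19, §§10.21, 10.25, 10.28, 10.32, 10.40–10.42, 10.49].

- **B1.** $y=y_+-(-1)^my_-$ and $y'y_--yy_-'=s^{2m}$.
- **B2.** The monic polynomial $\theta$ has all its zeros in $\operatorname{Re}s<0$.
- **B3.** $y=cs^{2m+1}\prod_i(1+s^2/\omega_i^2)$ with $c,\omega_i>0$. Hence $y$ has nonnegative Taylor coefficients, and $\operatorname{Re}(y'/y)\ge\operatorname{Re}(1/s)>0$ on $\mathbb C_+$.
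- **B4.** For $\xi\ge1$, both $\sqrt{\xi+\nu}\,e^{-\Phi(\xi,\nu)/2}I_\nu(\xi/2)$ and $\sqrt{\xi+\nu}\,e^{\Phi(\xi,\nu)/2}K_\nu(\xi/2)$ lie between two positive absolute constants.

Fact B4 follows from the uniform expansions for large order, together with the large-argument expansions for the finitely many remaining orders. We also note that
$$\Phi_\xi=\sqrt{1+4r^2/\xi^2},\qquad\Phi_r=-2\operatorname{arsinh}(2r/\xi),\qquad\Phi(\xi,0.8\,\xi)<0.\tag{10}$$

## 3 Resolution Required by Every Linear Law

**Theorem 1.** *Let a linear law of order $r$ tolerate $(M,\Delta)$, and put $m=n+r$. Then*
$$\frac M\Delta\ge\frac12e^{\alpha D-8m-4}.\tag{11}$$
*Moreover, for every real eigenvalue $a>0$ of $A$,*
$$\frac M\Delta\ge\frac\pi2\,\frac{I_{m+1/2}(aD/2)}{K_{m+1/2}(aD/2)}.\tag{12}$$

The proof uses three lemmas. Lemma 1 turns tolerance into a gain margin, Lemma 2 eliminates the kernels, and Lemma 3 eliminates the remaining controller parameters.

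**Lemma 1.** *If (4) tolerates $(M,\Delta)$, and $g$ is real with $|g-1|<\Delta/M$, then $Q-g\chi W$ has no zeros in $\mathbb C_+$.*

*Proof.* Let $q_\varepsilon(z)$ equal $0$ for $|z|\le\varepsilon$ and $gz$ for $|z|\ge2\varepsilon$, with linear interpolation in between. Then $|q_\varepsilon(z)-gz|\le2\varepsilon$, and $q_\varepsilon\in\mathcal Q(M,\Delta)$ for small $\varepsilon$. Every zoom $\mu\le1$ gives $|v-gu|\le2\varepsilon$. As $\varepsilon\to0$, the solutions therefore converge on bounded intervals to those of the linear loop $v=gu$. By tolerance and linearity, all solutions of that loop with $u_0=0$ are bounded.

Taking Laplace transforms shows that, for each $s\in\mathbb C_+$, the range of $\mathcal M_g(s)$ contains every vector $(X_0,\zeta_0,0)$. If $\mathcal M_g(s)$ were singular, its range would be exactly $\mathbb C^{n+r}\times\{0\}$, so its last row would vanish. Then $K_c=0$ and $C_c=0$, which gives $U\equiv0$. This contradicts boundedness, because $\alpha>0$. ∎

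**Lemma 2.** *If (4) tolerates $(M,\Delta)$, and $\lambda\in\mathbb C_+$ is an eigenvalue of $A$, then*
$$\Delta/M\le2|Q(\lambda)|/\mathfrak m_\lambda(Q).$$

*Proof.* We have $Q\sim s^{n+r}$ at infinity in the closed right half-plane. Hence $Q$ has finitely many zeros $z_i$ in $\mathbb C_+$. With $\mathcal B(s)=\prod(s-z_i)/(s+\bar z_i)$, the Poisson–Jensen formula gives $|Q(\lambda)|=|\mathcal B(\lambda)|\,\mathfrak m_\lambda(Q)$. If $W\equiv0$, then $\mathcal B=1$ by Lemma 1, and the claim is trivial.

Otherwise fix $0<\rho<\Delta/M$. By Lemma 1, $Q$ and $\chi W$ have no common zeros in $\mathbb C_+$, and their quotient omits $[1-\rho,1+\rho]$. The map $w\mapsto1-\frac\rho2(w+w^{-1})$ sends the unit disc conformally onto the complement of this segment in the Riemann sphere. Hence
$$\frac Q{\chi W}=1-\frac\rho2\big(w+w^{-1}\big)$$
for a holomorphic function $w$ on $\mathbb C_+$ with $|w|<1$. Since $\chi(\lambda)=0$, we have $w(\lambda)=0$.

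At each $z_i$, with the same multiplicity, $w$ takes the value $w_0\in(0,1)$ defined by $\rho=2w_0/(1+w_0^2)$. The Schwarz lemma gives $|(w_0-w)/(1-w_0w)|\le|\mathcal B|$. Evaluating at $\lambda$ yields $\rho\le2w_0\le2|\mathcal B(\lambda)|$. Now let $\rho\uparrow\Delta/M$. ∎

**Lemma 3.** *Let $Q=P+Ne^{-s}$, where $P$ and $N$ are polynomials of degree at most $m$, and let $\xi>0$.*

*(i) If $P$ and $N$ are real, then*
$$\mathfrak m_\xi(Q)\ge|N(\xi)|\,e^{-\xi}\,\frac{\pi I_{m+1/2}(\xi/2)}{K_{m+1/2}(\xi/2)}.$$
*Equality holds for the Padé remainder $Q=e^{-s/2}y$.*

*(ii) If $P$ and $N$ are complex and $\xi\ge8m+4$, then $\mathfrak m_\xi(Q)\ge e^{-4m-2}|N(\xi)|$.*

*Proof.* We first show that every real polynomial $f$ satisfies, for $j\ge1$,
$$\mathfrak m_\xi(f)\ge\int_0^\xi\frac{(\xi-b)^{j-1}}{(j-1)!}\,\mathfrak m_b(f^{(j)})\,db.\tag{13}$$
We may assume $\deg f\ge j$. Form $f_*$ by reflecting the zeros of $f$ that lie in $\mathbb C_+$ across the imaginary axis, and by replacing the leading coefficient with its modulus. Then $f_*$ has nonnegative coefficients, $f_*(\xi)=\mathfrak m_\xi(f)$, and $|f|\le|f_*|$ on $\mathbb C_+$.

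For complex $c$ with $|c|>1$, the polynomial $cf_*-f$ has the same degree as $f$ and no zeros in $\mathbb C_+$. By the Gauss–Lucas theorem, neither $cf_*^{(j)}-f^{(j)}$ nor $f_*^{(j)}$ vanishes there. Hence $|f^{(j)}|\le|f_*^{(j)}|$ on the closed half-plane, and $\mathfrak m_b(f^{(j)})\le f_*^{(j)}(b)$. Taylor's formula for $f_*$ at $0$, with its nonnegative polynomial part dropped, gives (13).

Comparing linear factors also shows that a polynomial $H$ of degree at most $d$ satisfies
$$|H(-t)|\le(t/b)^d\,\mathfrak m_b(H),\qquad t\ge b>0.\tag{14}$$

(i) Write $Q(-s)=p_0+p_1e^s$, so that $p_1(-\xi)=N(\xi)$. Put $j=m+1$. For a large integer $\ell$, let $w=1+s/\ell$ and $f_\ell=p_0+p_1w^\ell$. Leibniz's rule gives $f_\ell^{(j)}=w^{\ell-j}H_\ell$, where $\deg H_\ell\le m$ and $H_\ell\to H=(1+\partial)^jp_1$. Therefore $\mathfrak m_b(f_\ell^{(j)})\to e^b\mathfrak m_b(H)$.

On the imaginary axis, $|f_\ell/w^\ell|$ is at most $|p_0|+|p_1|$ and converges to $|Q(-s)|$. The reverse Fatou lemma gives $\limsup\mathfrak m_\xi(f_\ell)\le e^\xi\mathfrak m_\xi(Q)$. Applying Fatou's lemma to the right side of (13), we obtain
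$$e^\xi\mathfrak m_\xi(Q)\ge\frac1{m!}\int_0^\xi(\xi-b)^me^b\,\mathfrak m_b(H)\,db.\tag{15}$$

Inverting $(1+\partial)^j$ on polynomials gives $p_1(s)=\frac1{m!}\int_0^\infty H(s-t)t^me^{-t}dt$. By (14), $|N(\xi)|\le\theta(\xi)b^{-m}\mathfrak m_b(H)$ for $0<b\le\xi$. Substituting this in (15) and using (9) yields
$$e^\xi\mathfrak m_\xi(Q)\ge\frac{|N(\xi)|}{m!\,\theta(\xi)}\int_0^\xi b^m(\xi-b)^me^b\,db=|N(\xi)|\frac{y(\xi)}{y_-(\xi)},$$
which is the claim. For $Q=e^{-s/2}y$, facts B1 and B3 give $N=\pm\theta$ and $\mathfrak m_\xi(Q)=Q(\xi)$, so equality holds.

(ii) Write $Q(-s)\overline{Q(-\bar s)}=p_0+p_1e^s+p_2e^{2s}$. The $p_i$ are real and have degree at most $2m$, and $p_2(-\xi)=|N(\xi)|^2$. The Mahler measure of this function at $\xi$ is $\mathfrak m_\xi(Q)^2$.

Put $j=2m+1$, so that $\xi\ge4j$. Restricting the integral in (13) to $[\xi-j,\xi]$ gives $\mathfrak m_\xi(f)\ge\mathfrak m_{\xi-j}(f^{(j)})$. Apply this to $f_\ell=p_0+p_1w^\ell+p_2w^{2\ell}$, whose $j$th derivative is $w^{\ell-j}(h_1+h_2w^\ell)$ with $\deg h_i\le2m$. Apply it again, at $\xi-j$, to $h_1+h_2w^\ell$. Passing to the limit as in (i) gives
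$$\mathfrak m_{\xi-2j}(H)\le e^{3j}\,\mathfrak m_\xi(Q)^2,\qquad H=(1+\partial)^j(2+\partial)^jp_2.$$

Now $p_2(-\xi)=2^{-j}\,\mathbb E\,H(-\xi-T)$, where $T$ is a sum of independent exponential variables, $j$ of mean $1$ and $j$ of mean $\frac12$. By (14), $|H(-\xi-T)|\le2^je^{T/4}\mathfrak m_{\xi-2j}(H)$. Since $\mathbb Ee^{T/4}=(32/21)^j\le e^j$, we obtain $|N(\xi)|^2\le e^{4j}\mathfrak m_\xi(Q)^2$. ∎

*Proof of Theorem 1.* Let $\lambda\in\mathbb C_+$ be an eigenvalue of $A$, and put $\xi=D\operatorname{Re}\lambda$. In the variable $D(s-i\operatorname{Im}\lambda)$, the function $Q$ of (7) has the form in Lemma 3, with $P(\xi)=0$. Lemma 2 becomes $\Delta/M\le2|N(\xi)|e^{-\xi}/\mathfrak m_\xi(Q)$. For $\lambda=a$, part (i) gives (12). For $\operatorname{Re}\lambda=\alpha$, part (ii) gives (11) when $\alpha D\ge8m+4$. In the remaining case (11) follows from $M>\Delta$. ∎

Theorem 1 also holds when $X$ is quantized under the joint conditions of [4]. In Lemma 1 one lets the quantizer of $X$ tend uniformly to the identity.

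## 4 Stability Under Nearly Minimal Resolution

In this section $C$ denotes positive constants that depend only on $(A,B)$.

**Theorem 2.** *There is $C$ such that, for all $D\ge2$ and $r\ge0$, some linear law of order $r$ tolerates every $(M,\Delta)$ with*
$$\ln(M/\Delta)\ge\min\{\alpha D,\ \Phi^+(\bar aD,r)\}+C\ln D.\tag{16}$$
*For such $(M,\Delta)$ and each $q\in\mathcal Q(M,\Delta)$, this law with the switching strategy (5) achieves (6), provided that $\kappa$ is large enough and $\Omega$ is close enough to $1$. The choice of $\Omega$ depends on $q$ only through its Lipschitz constant on $[-M,M]$.*

**Corollary 1.** *For all $D\ge2$ and $r\ge0$,*
$$\alpha D-8r-C\le\ln R(D,r)\le\alpha D+C\ln D.$$
*If $a=\bar a$ is itself an eigenvalue of $A$, then*
$$\Phi^+(aD,r)-C\le\ln R(D,r)\le\Phi^+(aD,r)+C\ln D.$$

The second assertion covers, in particular, every plant whose eigenvalues in the closed right half-plane are real.

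We begin with two reductions. First, the Hurwitz part of $A$ is a stable system driven by $u(0,t)$, and the controller can ignore it. We therefore assume that all eigenvalues have nonnegative real part, so that $(A,B)$ is controllable. We fix $K$ such that the eigenvalues of $A+BK$ have real part less than $-1$. Second, we rescale time so that the delay is $1$ and the matrices are $\mathbf A=DA$ and $\mathbf B=DB$.

Take $m=r$ in Section 2.4, and put $Y=y'+y/2$, $s_1=s+1$ and $z_1=z+1$. Define the entire functions
$$\begin{aligned}E(s)&=e^{-s_1/2}Y(s_1),\\ \Psi(s,z)&=(-1)^re^{-s_1/2}\big[y'(s_1)y_+(z_1)-y(s_1)y_+'(z_1)\big]\,\frac{Y(z_1)}{z_1^{2r}}.\end{aligned}\tag{17}$$
The law is specified by
$$\begin{aligned}Q&=\chi\big[E-K\Psi(s,\mathbf A)(sI-\mathbf A)^{-1}\mathbf B\big],\\ W&=K\big[EI-\Psi(s,\mathbf A)\big](sI-\mathbf A)^{-1}\mathbf B.\end{aligned}\tag{18}$$
For $r=0$ we have $E=1$ and $\Psi=e^{z-s}$, which is predictor feedback. Lemma 4 realizes the law, Lemma 5 bounds its response to quantization errors, and Lemma 6 handles the zoom.

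**Lemma 4.** *Some law (4) of order $r$ has the functions (18) in (7). For this law,*
$$\det\mathcal M_1=E(s)\det(sI-\mathbf A-\mathbf BK),\tag{19}$$
*which has no zeros in $\operatorname{Re}s>-1$.*

*Proof.* By (18), $Q-\chi W$ equals the right side of (19). This has no zeros in $\operatorname{Re}s>-1$, by B3 and the choice of $K$.

By B1, $E=P_0+N_0e^{-s}$, where $P_0$ is monic of degree $r$ and $\deg N_0<r$. Likewise $\Psi=P_1(s,z)+N_1(s,z)e^{-s}$, where $P_1$ and $N_1$ are polynomials in $s$ of degree at most $r$. The term $P_1$ is obtained by replacing $y(s_1),y'(s_1)$ with $y_+(s_1),y_+'(s_1)$ in (17). It vanishes at $s=z$, so it is divisible by $s-z$. Hence $Q=\chi p+Ne^{-s}$, with $p$ monic of degree $r$ and $\deg N<n+r$.

The Wronskian in B1 gives $\Psi(z,z)=E(z)$, so $W$ is entire. The expression for $Q-\chi W$ shows that $\chi W$ is a combination of $1$ and $e^{-s}$ with polynomial coefficients of degree less than $n+r$. Division by $\chi$ gives
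$$W=a_0+a_1e^{-s}+\frac{b_0+b_1e^{-s}}\chi,\qquad\deg a_i<r,\quad\deg b_i<n.$$
The last term is the Laplace transform of a function that equals an exponential polynomial for $t>1$. The transform is entire, so this exponential polynomial is zero, and the term has the form $\hat k$. For the kernels $1$ and $x$ we have $1=\hat 1+s\hat x$ and $e^{-s}=1-s\hat1$. Therefore $W=\sum_{i=0}^rs^i\hat f_i$ with bounded real kernels $f_i$.

Choose an observable pair $(C_c,A_c)$ with characteristic polynomial $p$. The entries of $C_c\operatorname{adj}(sI-A_c)$, together with $p$, span the polynomials of degree at most $r$. By controllability, the entries of $\operatorname{adj}(sI-\mathbf A)\mathbf B$ span those of degree less than $n$. Thus (8) can be solved for $K_c,B_c,k_1,k_2$. ∎

Suppose that the measurement error travels with the actuator state, so that $v(x,t)=u(x,t)+d(t+x-1)$. The transfer function from $d$ to $U$ is then $G=\chi W/(Q-\chi W)$. Let $\check G$ be its impulse response, and put $\Gamma=\int_0^\infty e^{t/2}|\check G(t)|\,dt$.

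**Lemma 5.** *If $r\le\bar aD$, then $\Gamma\le D^Ce^{\Phi^+(\bar aD,r)}$. If $r=0$, then also $\Gamma\le D^Ce^{\alpha D}$.*

*Proof.* By (18) and (19),
$$G=\big[1+K(sI-\mathbf A-\mathbf BK)^{-1}\mathbf B\big]\,KJ(s,\mathbf A)\mathbf B,\qquad J(s,z)=\frac{1-\Psi(s,z)/E(s)}{s-z}.$$
The impulse response of the bracket has total variation at most $C$ with the weight $e^{t/2}$.

Let $\mathcal N$ be the closed $\frac14$-neighborhood of the spectrum of $\mathbf A$. Let $\Lambda$ be the supremum of $|\Psi/E|$ over $\operatorname{Re}s>-1$ and $z\in\mathcal N$. The maximum principle on $|s-z|\le\frac14$ gives
$$|J(s,z)|\le\frac{1+\Lambda}{\max\{|s-z|,1/4\}}.$$
So $J(\cdot,z)$ has norm at most $C(1+\Lambda)$ in the Hardy space $H^2(\operatorname{Re}s>-1)$. On the boundary of $\mathcal N$, Cramer's rule gives $|(zI-\mathbf A)^{-1}|\le CD^{n-1}$. Cauchy's formula for $J(s,\mathbf A)$, Plancherel's theorem and the Cauchy–Schwarz inequality now yield $\Gamma\le CD^n(1+\Lambda)$.

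It remains to bound $\Lambda$. For $r=0$ we have $\Lambda\le e^{\alpha D+5/4}$. In general, put $\sigma=y'/y$. By B3, $|y/Y|\le2$ and $|y'/Y|\le1$ on $\mathbb C_+$. Since $y_+=y\pm y_-$,
$$\Big|\frac\Psi E\Big|\le\frac{(|y|+2|y'|)\,|Y|}{|z_1|^{2r}}+\frac{(|y_-|+2|y_-'|)\,|Y|}{|z_1|^{2r}},\tag{20}$$
where the functions on the right are evaluated at $z_1$. Here $\operatorname{Re}z_1\ge\frac34$ and $|z_1|\le\xi:=\bar aD+\frac54$.

The Taylor coefficients of $y$ are nonnegative, so the first term of (20) is at most $2Y(\xi)^2/\xi^{2r}$. The integral in (9) gives $\sigma(\xi)\le(2r+1)/\xi+\frac12$, and hence $Y(\xi)\le4y(\xi)$. By B4 and (10), the first term is at most
$$32\pi\,\xi\,I_\nu(\xi/2)^2\le Ce^{\Phi(\bar aD,r)}.$$

For the second term, put $\beta=-y_-'/y_-=\frac12-\theta'/\theta$. Fact B1 gives $2|y_-(i\omega)|^2\operatorname{Re}\beta(i\omega)=\omega^{2r}$. By B2, $\beta$ is bounded and holomorphic on the closed right half-plane. Hence $\operatorname{Re}\beta\ge0$ there. Fact B2 also gives $|\beta(z_1)-\frac12|\le4r/3$. Since $z_1^{2r}=yy_-(\sigma+\beta)$ and $\operatorname{Re}\sigma(z_1)\ge3/(4\xi^2)$, the second term equals
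$$(1+2|\beta|)\,\frac{|\sigma+1/2|}{|\sigma+\beta|}\le(2+3r)(1+2r\xi^2)\le D^C.\qquad∎$$

**Lemma 6.** *There is $C_1>0$, depending only on the plant and the law, with the following property. Let $M/\Delta\ge16\Gamma$, and let $q\in\mathcal Q(M,\Delta)$ have Lipschitz constant $L$ on $[-M,M]$. Let $\mu(t)=\mu_0\Omega^{\lfloor t\rfloor}$, where $\Omega=e^{-\delta}$ and $0\le\delta\le\frac12$. Suppose that*
$$16C_1L(1-\Omega)\le1,\qquad u_0=0,\qquad8C_1(|X_0|+|\zeta_0|)\le M\mu_0.$$
*Then $|U(t)|\le\frac12M\mu_0e^{-\delta t}$ for all $t\ge0$. Moreover, $|X|+|\zeta|$ is at most a constant times $M\mu_0e^{-\delta t}$, with a constant independent of $q$ and $\mu_0$.*

*Proof.* Put $d(\tau)=\mu(\tau)q(U(\tau)/\mu(\tau))-U(\tau)$ for $\tau\ge0$, and $d(\tau)=0$ for $\tau<0$. Write
$$v(x,t)=u(x,t)+d(t+x-1)+\tilde d(x,t).$$
The term $\tilde d$ arises only from changes of the zoom.

Apply variation of constants with the factor $e^{-t}$ to the equations for $X$ and $\zeta$, and substitute the results in the equation for $U$. The loop becomes a Volterra equation of the second kind, driven by $d$, $\tilde d$ and the initial condition. Its kernel lies in $L^1(e^{t/2}dt)$. Its characteristic determinant is $\det\mathcal M_1/(s+1)^{n+r}$, which has no zeros in $\operatorname{Re}s\ge-\frac12$. By the half-line Paley–Wiener theorem [20, Ch. 2, Thm. 4.1], the resolvent kernel also lies in $L^1(e^{t/2}dt)$. Superposition gives
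$$e^{\delta t}|U(t)|\le\Gamma\sup_{\tau<t}e^{\delta\tau}|d(\tau)|+C_1\Big(|X_0|+|\zeta_0|+\sup_{t'\le t,\ x<1}e^{\delta t'}|\tilde d(x,t')|\Big).\tag{21}$$
The same estimate, with $C_1$ in place of $\Gamma$, holds for $|X|+|\zeta|$.

Suppose that the claimed bound on $U$ holds on $[0,t)$. We have $\mu_0e^{-\delta\tau}\le\mu(\tau)\le2\mu_0e^{-\delta\tau}$, so P1 gives $e^{\delta\tau}|d(\tau)|\le2\Delta\mu_0$ for $\tau<t$.

Next let $t'\le t$, $x<1$ and $\tau=t'+x-1$. If $\tau<0$, then $\tilde d(x,t')=0$ because $q(0)=0$. Otherwise
$$|U(\tau)|\le M\mu_0e^{-\delta t'}\le M\mu(t'),\qquad\mu(t')\in\{\mu(\tau),\Omega\mu(\tau)\}.$$
The Lipschitz bound and $q(0)=0$ then give $|\tilde d(x,t')|\le2L(1-\Omega)|U(\tau)|$.

Each of the three contributions in (21) is therefore at most $M\mu_0/8$, and $|U(t)|\le\frac38M\mu_0e^{-\delta t}$. Since $U$ is right-continuous, the claimed bound extends beyond $t$, and hence to all times. The bound on $|X|+|\zeta|$ follows from the analogue of (21). ∎

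*Proof of Theorem 2.* We use the law (18) of order $0$ or of order $r_0=\min\{r,\lfloor\bar aD\rfloor\}$, whichever has the smaller bound in Lemma 5, and append decoupled stable states. By (10), $\Phi^+(\bar aD,r_0)\le\Phi^+(\bar aD,r)+C$. Thus (16) implies $M/\Delta\ge16\Gamma$.

Lemma 6 with $\Omega=\mu_0=1$ gives tolerance. Under (5), the actuator is empty at time $D$, and $|X(D)|$ is bounded linearly by $|X_0|+\|u_0\|_\infty$. For large $\kappa$ and for $\Omega<1$ close to $1$, Lemma 6 applies from that time on and gives (6). ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2, and the first lower bound is (11). The second lower bound is trivial if $aD<1$ or $r>aD$, since $R\ge1$. Otherwise (12) and B4 give $\ln R\ge\Phi(aD,n+r+\frac12)-C$. By (10), this is at least $\Phi(aD,r)-C$. ∎

Theorem 2 optimizes resolution only. The constant $C_1$ may be very large, and the zoom correspondingly slow. The proof also uses the fact that the same $q$ acts at every $x$, which makes the error travel with the actuator state.

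## 5 Extension to Input Quantization

Theorem 1 depends on the structure of (4). For example, the periodic gains of act-and-wait control [21] avoid measuring the actuator state altogether. We show that quantizing the *input* also removes the resolution requirement, with no time dependence other than the zoom. The controller sends only values that it can later recognize exactly. This is the signaling mechanism known from Witsenhausen's counterexample [22,23].

Let $\Pi>0$ solve $A^\top\Pi+\Pi A-\Pi BB^\top\Pi=-I$. Fix $c\in(\Delta,M)$ and $h\in(0,D)$. For $t\ge D$, set
$$\begin{aligned}U(t)&=-c\mu(t)\operatorname{sgn}\Big(B^\top\Pi\Big[e^{A(D-h)}X(t)+\int_0^{D-h}e^{A(D-h-x)}B\tilde u(x,t)\,dx\Big]\Big),\\ \tilde u(x,t)&=c\,\mu(t+x-D)\operatorname{sgn}v(x,t),\end{aligned}\tag{22}$$
where $\operatorname{sgn}0=0$ and $\mu(\tau)=\mu(D)$ for $\tau<D$.

**Theorem 3.** *For every $D>0$ and $M>\Delta$, there are $h,\kappa,\Omega$ such that the loop (2), (3), (5), (22) has a unique solution and satisfies (6), with $\zeta$ absent, uniformly over $q\in\mathcal Q(M,\Delta)$.*

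*Proof.* The input at time $t$ depends only on inputs up to time $t-h$. The method of steps gives existence and uniqueness.

Take $\Omega=e^{-\delta D}\ge\max\{c/M,\frac12\}$. For $t\ge D$, the ratio $u/\mu(t)$ takes values in $\{0,\pm c,\pm c/\Omega\}$. By P1 and P3, the quantizer preserves the signs of these values, so $\tilde u=u$. With $Z(t)=X(t+D)$ and $w=B^\top\Pi Z$, we obtain
$$\dot Z=AZ+BU,\qquad U(t)=-c\mu(t)\operatorname{sgn}w(t-h).$$

Put $V=Z^\top\Pi Z$ and $\varepsilon(t)=\mu(D)e^{-\delta(t-D)}$, so that $\varepsilon\le\mu\le2\varepsilon$ for $t\ge D$. Choose $b>0$ such that $V\le b\varepsilon^2$ implies $|w|\le c\varepsilon$. For large $\kappa$, we have $V<b\varepsilon^2$ on $[D-h,D]$.

As long as this bound persists, $|w(t)-w(t-h)|\le C_2h\varepsilon(t)$, where $C_2$ is independent of $h$ and $\delta$. Also $wU\le-c\mu|w|+2c\mu|w(t)-w(t-h)|$. Therefore, almost everywhere,
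$$\dot V=-|Z|^2+w^2+2wU\le-V/|\Pi|+8cC_2h\varepsilon^2.$$
If $0<\delta\le1/(4|\Pi|)$ and $16cC_2h|\Pi|<b$, then $V/\varepsilon^2$ never reaches $b$. Hence $Z$ and $U$ are bounded by multiples of $\varepsilon$, which gives (6). ∎

## 6 Numerical Illustration

The example of [4] has $n=2$ and eigenvalues $\pm1$. For $r=0$ we have $m=2$ and $\theta(s)=s^2+6s+12$, so (12) reads
$$\frac M\Delta\ge\frac12\Big(\frac{D^2-6D+12}{D^2+6D+12}\,e^D-1\Big).$$
The right side is increasing in $D$ and exceeds $100$ at $D=7$. Thus, for $D\ge7$, no choice of gain and kernel in a linear law of order zero tolerates the ratio $M/\Delta=100$ used in [4]. The relay law (22) stabilizes the plant with this ratio for every $D$.

Under the spectral assumption of Corollary 1, the following fraction of the exponent $aD$ remains at order $r$.

| $r/(aD)$ | 0 | 0.1 | 0.25 | 0.5 | 0.7 | $\ge0.755$ |
|---|---|---|---|---|---|---|
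| $\Phi^+(aD,r)/(aD)$ | 1 | 0.980 | 0.877 | 0.533 | 0.127 | 0 |

## 7 Conclusions and Future Work

For linear time-invariant feedback with exact measurement of the plant state, we have determined the required actuator-state resolution up to a factor polynomial in the delay. The result holds at every controller order when $\bar a$ is an eigenvalue of $A$. For other unstable plants, the exponent is determined here only for orders $o(D)$. We have not obtained the full curve for oscillatory dominant modes, for quantizers that vary along the actuator, or under a prescribed convergence rate.
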